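# Contextual Active Model Selection with Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual active model selection, a learner picks a pre-trained classifier for each point of a stream, competes with the best of $N$ selection policies, and sees a label only if it asks for it. Known algorithms with optimal adversarial regret request on the order of $\sqrt T$ labels or more in $T$ rounds, even on i.i.d. data. We reduce this number to a logarithm. Our algorithm, TAMS, has two components: (1) a family of exponential-weights committees at geometrically spaced temperatures, and (2) a query rule that combines their disagreement with a data-dependent floor. On every stream its regret is at most $4\sqrt{T\ln N}$. On i.i.d. streams with gap $\Delta$, the same algorithm has regret $O(\ln N/\Delta)$ and requests $O\big(\frac{\ln N}{\Delta^2}\ln(e+\frac{T\Delta^2}{\ln N})\big)$ labels in expectation. We also prove a lower bound for all learners with the same adversarial guarantee. It matches this label count up to a constant when $N\ge\ln^2(eT)$, and up to a factor $O(\ln\ln T)$ for smaller $N$.

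## 1 Introduction

A practitioner with many pre-trained models must decide which one to trust on each new input, and the labels needed to compare them are often the main expense. Liu, Xia, Stevens and Chen [1] formalized this task as *contextual active model selection*. Their algorithm, CAMS, has one version for stochastic streams and another for adversarial streams. Its stochastic query bound grows as $T\ln T$ unless the best policy is perfect, and its adversarial regret bound can reach order $T^{3/4}$.

Stronger guarantees are known for the closely related problem without policies. Karimi et al. [2] and Castro, Hellström and van Erven [3] combine optimal adversarial regret with roughly $\sqrt T$ labels on stochastic streams. All three methods keep the query probability above a floor of order $1/\sqrt T$ whenever the models disagree, so no sharper analysis can bring their label count below $\sqrt T$.

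We show that such a floor is unnecessary. A policy that leads by $\Delta t$ mistakes cannot be overtaken quickly, so the learner can check on it less often as its lead grows. Our contributions are the following.

- We introduce Tempered Active Model Selection (TAMS). It needs no knowledge of the horizon, the gap, or the type of stream.
- We prove that TAMS attains the full-information regret rates in both settings, while its stochastic query complexity is logarithmic in $T$ (Theorems 1–4). The guarantees degrade gradually under corruption (Theorem 5).
- We prove that logarithmically many labels are necessary for any learner with comparable adversarial regret, even one that knows the stochastic distribution in advance (Theorem 6).

| Algorithm | Stochastic regret | Stochastic queries | Adversarial regret | Adversarial queries |
|---|---|---|---|---|
| CAMS [1]† | $\ln N/\Delta^2$ | $\sqrt T+(\mu^*T+\frac{\ln N}{\Delta^2})\ln T$ | $T^{3/4}\sqrt{\ln N}$ | $(L_T^*+T^{3/4}\sqrt{\ln N})\ln T$ |
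| Model Picker [2]† | $N/(\Delta^4\ln N)$ | $\sqrt{T\ln N}/\Delta$ | $\sqrt{T\ln N}$ | $L_T^*+\sqrt{T\ln N}$ |
| Castro et al. [3] | – | $\tilde O(\sqrt T/\Delta^2)$ | $\sqrt{T\ln N}$ | – |
| **TAMS** | $\ln N/\Delta$ | $(\mu^*+\Delta)\ln N\ln T/\Delta^2$ | $\sqrt{T\ln N}$ | $L_T^*+\sqrt{T\ln N}$ |

*Table 1: Orders of the upper bounds. Here $\mu^*$ and $L_T^*$ are the mean and the cumulative loss of the best policy. For [1, 2] we suppress the number of classes. For [1] we also suppress confidence and policy-margin parameters, and give the adversarial bounds at the worst value of a data-dependent factor. † The two regret bounds use different prediction rules.*

## 2 Related Work

**Active model selection.** Model Picker [2] queries with probability equal to the larger of its learning rate and the maximal variance of the loss under its current weights. We borrow this variance statistic, and the idea of bounding it by the learner's loss. CAMS [1] adds policies and uses an entropy-like statistic with floor $1/\sqrt t$. The resulting $\sqrt T$ term appears in the proof of its query bound, though not in the statement, and we include it in Table 1. Turrin et al. [4] recently adapted variance-based querying to language models, again with the learning rate as a floor.

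**Stream-based active learning.** Querying where a committee disagrees goes back to Seung et al. [5]. Cesa-Bianchi et al. [6] settled the worst-case trade-off between labels and regret using a fixed query probability. The work closest to ours in its aim is [3], which treats binary labels and deterministic experts. It keeps the exact regret bound of Hedge [7] and uses $\tilde O(\sqrt T/\Delta^2)$ labels under a gap condition.

**Online learning with full information.** When all labels are observed, the optimal regret is of order $\sqrt{T\ln N}$ on adversarial streams [8] and $\ln N/\Delta$ on stochastic ones [9]. We use the mixability-gap decomposition [10] and the self-bounding technique [11, 12], which was applied to corrupted expert advice in [13, 14]. Grids of learning rates have been used to tune predictions [15]. Here the grid serves only to decide when to query.

**Best of both worlds under partial feedback.** The idea that an accumulated lead permits less exploration comes from the bandit literature [16]. Our lower bound switches the environment within one of several geometrically growing intervals, as Auer and Chiang [17] do for bandits.

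For globally observable partial monitoring with $N$ actions, Dann et al. [18] and Tsuchiya and Ito [19] obtain stochastic regret $O(\ln N\ln T/\Delta^2)$, up to game-dependent constants. Label-efficient prediction with a unit price per label is such a game, so their results also give logarithmic label counts. However, their adversarial bound is of order $T^{2/3}$, and their stochastic regret bound grows with $T$. TAMS achieves a logarithmic label count with $\sqrt T$ adversarial regret and constant stochastic regret.

## 3 Problem Statement

**Notations.** Let $f_1,\dots,f_k:\mathcal X\to\mathcal Y$ be classifiers, with $\mathcal Y$ finite. A policy maps each context $x\in\mathcal X$ to a distribution over $[k]$. The learner is given $N\ge2$ policies $\pi_1,\dots,\pi_N$. In [1] these form the extended set $\Pi^*$, which includes the $k$ constant policies.

**The protocol.** In round $t$ the environment chooses $(x_t,y_t)$, possibly depending on earlier rounds, and reveals $x_t$. The learner selects a model $j_t$ and predicts $f_{j_t}(x_t)$. It then chooses $U_t\in\{0,1\}$ and observes $y_t$ only if $U_t=1$. For a candidate label $y$, the loss of policy $i$ is
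$$
\ell_{t,i}(y)=\sum_{j=1}^k\pi_i(x_t)_j\,\mathbb I\{f_j(x_t)\ne y\}\in[0,1].
$$
The learner can compute this quantity without a query. The actual loss is $\ell_{t,i}=\ell_{t,i}(y_t)$.

**Performance metric.** Let $L_T^*=\min_i\mathbb E\sum_{t\le T}\ell_{t,i}$. The regret and the query complexity are
$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\mathbb I\{f_{j_t}(x_t)\neq y_t\}-L_T^*,\qquad
\mathcal Q_T=\mathbb E\sum_{t=1}^TU_t .
$$
In the *adversarial* setting the environment is unrestricted. For a fixed stream, $\mathcal R_T$ is the expected regret against the best policy in hindsight.

In the *stochastic* setting the pairs $(x_t,y_t)$ are i.i.d., and we write $\mu_i=\mathbb E\ell_{t,i}$. As in [1–3], we assume a unique best policy $i^*$. We set $\mu^*=\mu_{i^*}$, $\Delta_i=\mu_i-\mu^*$ and $\Delta=\min_{i\ne i^*}\Delta_i>0$. Note that $\mu^*+\Delta\le1$.

The stochastic benchmark of [1] scores each policy by its most probable model. This is the special case of our setting in which each policy is replaced by its greedy version before being given to the learner.

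## 4 Tempered Active Model Selection

TAMS maintains a single vector $\hat L_t\in\mathbb R^N$ of estimated cumulative losses, with $\hat L_0=0$.

> **Algorithm TAMS.** For $t=1,2,\dots$:
> 1. Receive $x_t$ and form the committees $q_t^r$ in (1).
> 2. Draw $i_t\sim q_t^0$ and $j_t\sim\pi_{i_t}(x_t)$. Predict $f_{j_t}(x_t)$.
> 3. Compute $z_t$ in (3) and draw $U_t\sim\mathrm{Ber}(z_t)$.
> 4. If $U_t=1$, query $y_t$ and set $\hat L_t=\hat L_{t-1}+\ell_t/z_t$. Otherwise set $\hat L_t=\hat L_{t-1}$.

**Contextual model selection.** Let $\eta_t=\min\{1/4,\sqrt{\ln N/t}\}$ and $G_{t,i}=\hat L_{t-1,i}-\min_{j}\hat L_{t-1,j}$. For each *level* $r=0,1,2,\dots$, define
$$
q^r_{t,i}=\frac{\exp(-2^{-r}\eta_tG_{t,i})}{Z_t^r},\qquad Z_t^r=\sum_{i=1}^N\exp(-2^{-r}\eta_tG_{t,i}).\tag{1}
$$
Predictions use level $0$. Higher levels are hotter: they keep weight on policies that level $0$ has nearly discarded.

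**Active queries.** The normalizer $Z_t^r$ is nondecreasing in $r$ and tends to $N\ge2$. We may therefore define the *critical level* and its scale,
$$
\kappa_t=\min\{r\ge0:Z_t^r\ge9/8\},\qquad\omega_t=2^{-\kappa_t}.\tag{2}
$$
Thus $\kappa_t$ is the first level at which no policy has weight above $8/9$. The disagreement at level $r$ and the query probability are
$$
v_t^r=\max_{y\in\mathcal Y}\operatorname{Var}_{i\sim q_t^r}\big[\ell_{t,i}(y)\big],\qquad
z_t=\max\Big\{4\eta_t\omega_t,\ \max_{r\ge0}4^{-r}v_t^r\Big\}\in(0,1].\tag{3}
$$
For intuition, take two policies, one of which leads by $M\gg\sqrt t$. Then $\omega_t$ is of order $\sqrt t/M$, and $z_t$ is at most of order $1/M+t/M^2$. If $M\approx\Delta t$, this is about $1/(\Delta^2t)$, which sums to a logarithm. If the lead shrinks, the query rate rises again.

**Model updates.** Step 4 adds the unbiased estimate $\hat\ell_t=U_t\ell_t/z_t$ to $\hat L_{t-1}$. All levels share this estimate.

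*Remark.* Only finitely many levels need to be computed, since a level with $4^{-r}\le4\eta_t\omega_t$ cannot affect (3). If $\kappa_t\ge1$, then $Z_t^{\kappa_t-1}<9/8$ forces $2^{\kappa_t}\le\max_iG_{t,i}\le\sum_{s<t}U_s/z_s$, and the last sum has mean $t-1$. Hence round $t$ takes expected time $O(Nk\ln(et))$.

## 5 Theoretical Analysis

All upper bounds below concern the same algorithm and hold for every $T\ge1$. The notation $O(\cdot)$ hides only universal constants. These can be read off the proofs; in the stochastic bounds they are large, and we have not optimized them.

### 5.1 Stochastic setting

**Theorem 1 (Regret).** *In the stochastic setting, TAMS satisfies* $\mathcal R_T=O(\ln N/\Delta)$.

This is the optimal rate for learning from expert advice with all losses observed. In that problem, Mourtada and Gaïffas [9] prove the lower bound $\ln N/(256\Delta)$ for $N\ge4$, $\Delta<1/4$ and $T\ge\ln N/(16\Delta^2)$. Compared with Theorem 1 of [1], our bound saves a factor $1/\Delta$ and does not depend on the probabilities that the policies assign to the models.

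Our main result is the following.

**Theorem 2 (Query Complexity).** *In the stochastic setting, TAMS satisfies*
$$
\mathcal Q_T=O\left(\frac{(\mu^*+\Delta)\ln N}{\Delta^2}\,\ln\Big(e+\frac{T\Delta^2}{\ln N}\Big)\right).
$$

The proofs treat each committee as a learner and bound its regret. Committees well below the critical level contribute almost nothing in a given round. The critical committee, on the other hand, puts weight at least $1/9$ on suboptimal policies. A weighted sum of the committees' regrets can therefore be bounded both above and below in terms of $\omega_t$. Weights $8^{-r}$ give Theorem 1, and weights $4^{-r}$ give Theorem 2. The details are in Appendix B.

### 5.2 Adversarial setting

**Theorem 3 (Regret).** *In the adversarial setting, TAMS satisfies* $\mathcal R_T\le4\sqrt{T\ln N}$.

**Theorem 4 (Query Complexity).** *In the adversarial setting, TAMS satisfies* $\mathcal Q_T\le\frac43L_T^*+16\sqrt{T\ln N}$.

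Both are proved in Appendix C. They remove the data-dependent factors from Theorems 3 and 4 of [1], as well as the factor $\ln T$ from the latter. These orders were known without policies [2]. What is new is that they hold together with Theorems 1 and 2.

The next result lies between the two settings. In a *$C$-corrupted stream*, each round begins with a fresh i.i.d. pair, which an adversary may inspect and replace. The expected number of replaced rounds is at most $C$. The quantities $i^*$, $\mu^*$ and $\Delta$ refer to the clean distribution.

**Theorem 5 (Corruption).** *On a $C$-corrupted stream, the expected loss of TAMS exceeds that of $i^*$ by at most $O\big(\ln N/\Delta+\sqrt{C\ln N/\Delta}\big)$. The bound of Theorem 2 holds with an additional term $O\big((1+\mu^*/\Delta)C\big)$.*

The proof is in Appendix B.

### 5.3 Lower bound

A learner that trusts the i.i.d. assumption and knows the distribution needs no labels. A learner that must also withstand an adversary has to keep querying.

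**Theorem 6 (Lower Bound).** *Let $N\ge2$ and $0<\Delta\le1/6$. There exist $N$ binary classifiers, used as constant policies, and a distribution $P$ with gap $\Delta$, such that the following holds for all $T\ge1$ and $R>0$. If a learner has $\mathcal R_T\le R$ on every fixed stream of length $T$, then on i.i.d. data from $P$,*
$$
\mathcal Q_T\ \ge\ \frac{\beta}{120\,\Delta^2}\left\lfloor\log_{16}\frac{T}{\lceil R/\Delta\rceil}\right\rfloor,
\qquad\text{where }\ \beta=\max\Big\{\frac15,\ \ln\frac{N-1}{8\ln(eT)}\Big\}.
$$
*The learner may know $T$ and $P$.*

The proof is in Appendix D. To compare with Theorem 2, take $R=4\sqrt{T\ln N}$ and $T\ge6400\ln N/\Delta^2$. Then $T/\lceil R/\Delta\rceil\ge\frac15\sqrt{T\Delta^2/\ln N}\ge16$. If $N\ge\ln^2(eT)$, then also $\beta\ge\max\{\frac15,\ln(\sqrt N/16)\}=\Omega(\ln N)$. In this range, the best query complexity that a learner with regret $R$ can guarantee over all instances with gap $\Delta$ is
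$$
\Theta\Big(\frac{\ln N}{\Delta^2}\,\ln\frac{T\Delta^2}{\ln N}\Big),
$$
and TAMS attains it. For $N<\ln^2(eT)$, the two bounds differ by a factor $O(\ln N)=O(\ln\ln T)$.

Theorem 6 also shows that, for any fixed $\alpha>0$, relaxing the adversarial regret to $T^{1-\alpha}$ still requires $\Omega(\ln T)$ labels.

## 6 Conclusion

We have shown that one algorithm can attain the full-information regret rates on both adversarial and stochastic streams while requesting only logarithmically many labels on the latter, and that the logarithm is necessary. Our guarantees hold in expectation, and we have not evaluated TAMS empirically. We leave open the optimal dependence on $\mu^*$, and whether the factor $\ln N$ must multiply $\ln T$ when $N$ is very small relative to $T$.

## Appendix A. Lemmas for Both Settings

Write $K=\ln N$, and let $H$ denote Shannon entropy. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $(x_t,y_t)$, so that $\mathbb E_t\hat\ell_t=\ell_t$. The quantities $q_t^r$, $\kappa_t$ and $\omega_t$ depend only on the first $t-1$ rounds.

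The regret of level $r$ against policy $i$ is
$$
D^r(i)=\mathbb E\sum_{t=1}^T\big(\langle q_t^r,\ell_t\rangle-\ell_{t,i}\big).
$$
In particular, $\mathcal R_T=\max_iD^0(i)$. With $\lambda_t=2^{-r}\eta_t$, the mixability gap of level $r$ is
$$
\delta_t^r=\langle q_t^r,\hat\ell_t\rangle+\frac1{\lambda_t}\ln\sum_iq^r_{t,i}e^{-\lambda_t\hat\ell_{t,i}}\ \ge0 .
$$
The first lemma is the standard analysis of Hedge with a decreasing learning rate.

**Lemma 7.** *For all $r$ and $i$,*
$$
\sum_{t=1}^T\langle q_t^r,\hat\ell_t\rangle-\hat L_{T,i}\le\sum_{t=1}^T\delta_t^r+\frac K{\lambda_1}+\sum_{t=2}^T\Big(\frac1{\lambda_t}-\frac1{\lambda_{t-1}}\Big)H(q_t^r).
$$

*Proof.* Let
$$
\Phi(\lambda,L)=-\frac1\lambda\ln\sum_je^{-\lambda L_j}=\min_q\Big\{\langle q,L\rangle-\frac{H(q)}\lambda\Big\},
$$
where $q$ ranges over distributions on $[N]$. For $(\lambda_t,\hat L_{t-1})$ the minimizer is $q_t^r$. We have $\langle q_t^r,\hat\ell_t\rangle-\delta_t^r=\Phi(\lambda_t,\hat L_t)-\Phi(\lambda_t,\hat L_{t-1})$. The sum of these terms over $t$ is
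$$
\Phi(\lambda_T,\hat L_T)-\Phi(\lambda_1,0)+\sum_{t=2}^T\big[\Phi(\lambda_{t-1},\hat L_{t-1})-\Phi(\lambda_t,\hat L_{t-1})\big].
$$
Here $\Phi(\lambda_T,\hat L_T)\le\hat L_{T,i}$ and $-\Phi(\lambda_1,0)=K/\lambda_1$. Substituting $q_t^r$ into the minimum that defines $\Phi(\lambda_{t-1},\hat L_{t-1})$ bounds each bracket by $(1/\lambda_t-1/\lambda_{t-1})H(q_t^r)$. ∎

Below the critical level, $\lambda_t\hat\ell_t$ can be large, so the usual bound on $\delta_t^r$ does not apply. The next lemma shows that variance and entropy decay fast enough to compensate.

**Lemma 8.** *Let $0\le r<\kappa_t$, and put $s=\kappa_t-1$ and $n=2^{s-r}$. Then*
$$
v_t^r\le\tfrac{81}{8}\,8^{-n}\,v_t^s\qquad\text{and}\qquad H(q_t^r)\le n\,8^{1-n}K .
$$

*Proof.* We drop the index $t$. Choose $a$ with $G_a=0$, and let $w_i=\exp(-2^{-s}\eta G_i)$. By (2), $\bar w:=\sum_{i\ne a}w_i=Z^s-1<1/8$. Since $Z^r\ge1$,
$$
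q_i^r\le w_i^n\le8^{1-n}w_i\qquad(i\ne a).
$$
For any $u\in\mathbb R^N$ it follows that
$$
\operatorname{Var}_{q^r}[u]\le\sum_{i\ne a}q_i^r(u_i-u_a)^2\le8^{1-n}\sum_{i\ne a}w_i(u_i-u_a)^2 .
$$
At level $s$, keeping only the pairs that contain $a$ gives
$$
\operatorname{Var}_{q^s}[u]=\sum_{i<j}q_i^sq_j^s(u_i-u_j)^2\ge\Big(\frac89\Big)^2\sum_{i\ne a}w_i(u_i-u_a)^2 .
$$
Taking $u_i=\ell_{t,i}(y)$ and maximizing over $y$ proves the first claim.

For the second claim, use $\ln Z^r\le\sum_{i\ne a}w_i^n$ and then Jensen's inequality:
$$
H(q^r)=\ln Z^r+n\sum_{i\ne a}q_i^r\ln\frac1{w_i}
\le n8^{1-n}\sum_{i\ne a}w_i\ln\frac e{w_i}
\le n8^{1-n}\,\bar w\ln\frac{eN}{\bar w}.
$$
The function $x\mapsto x\ln(eN/x)$ is increasing on $(0,1]$. Hence $\bar w\ln(eN/\bar w)\le\frac18\ln(8eN)\le K$, where the last step uses $N\ge2$. ∎

**Lemma 9.** *Let $g_t^r=\min\{1,(2^{r+1}\omega_t)^3\}$. For all $t$ and $r$,*
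$$
\mathbb E_t\delta_t^r\le2^r\eta_t\min\{1,10g_t^r\}\qquad\text{and}\qquad H(q_t^r)\le K\min\{1,2g_t^r\}.
$$

*Proof.* Let $X_i=\ell_{t,i}-\langle q_t^r,\ell_t\rangle\in[-1,1]$. Under $q_t^r$, this variable has mean zero and variance at most $v_t^r$. Moreover,
$$
\delta_t^r=\frac{U_t}{\lambda_t}\ln\sum_iq_{t,i}^re^{-\lambda_tX_i/z_t}.
$$
The inequalities $e^x\le1+x+\frac{x^2}2e^{|x|}$ and $\ln(1+x)\le x$, together with the floor in (3), give
$$
\mathbb E_t\delta_t^r\le\frac{\lambda_tv_t^r}{2z_t}\,e^{\lambda_t/z_t},\qquad\frac{\lambda_t}{z_t}\le2^{\kappa_t-r-2}.\tag{4}
$$

*Case $r\ge\kappa_t-1$.* Here $g_t^r=1$ and $\lambda_t/z_t\le1/2$. By (3), $v_t^r/z_t\le4^r$. So (4) gives $\mathbb E_t\delta_t^r\le\frac{\sqrt e}2\,2^r\eta_t\le2^r\eta_t$. The bound $H(q_t^r)\le K$ always holds.

*Case $r\le\kappa_t-2$.* Take $s$ and $n$ as in Lemma 8, so that $n\in\{2,4,8,\dots\}$ and $g_t^r=n^{-3}$. We have
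$$
\lambda_t/z_t\le n/2,\qquad v_t^s/z_t\le4^s,\qquad\lambda_t4^s=2^r\eta_tn^2.
$$
By (4) and Lemma 8,
$$
\mathbb E_t\delta_t^r\le2^r\eta_t\,\psi(n),\qquad\text{where }\ \psi(n)=\tfrac{81}{16}\,n^2\rho^n\ \text{ and }\ \rho=\sqrt e/8<0.207 .
$$
For $n=2$ we have $\psi(2)<0.87$. The function $n^5\rho^n$ decreases for $n\ge4$, so in that range $n^3\psi(n)\le5184\rho^4<10$. In both cases $\psi(n)\le\min\{1,10n^{-3}\}$.

Finally, $n^48^{1-n}$ decreases for $n\ge2$ and equals $2$ at $n=2$. Lemma 8 therefore gives $H(q_t^r)\le2n^{-3}K$. ∎

**Lemma 10.** *In every environment, for all $r$ and $i$,*
$$
D^r(i)\le2^r\cdot4\sqrt{KT},\tag{5}
$$
$$
D^r(i)\le2^r\Big(4K+12\,\mathbb E\sum_{t=1}^T\eta_tg_t^r\Big).\tag{6}
$$

*Proof.* By unbiasedness, the left side of Lemma 7 has expectation $D^r(i)$.

For (5), suppose first that $T\le16K$. Then $D^r(i)\le T\le4\sqrt{KT}$. Otherwise $\eta_T=\sqrt{K/T}$, and the bounds $\mathbb E_t\delta_t^r\le2^r\eta_t$ and $H(q_t^r)\le K$ give
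$$
D^r(i)\le2^r\Big(\sum_{t=1}^T\eta_t+\frac K{\eta_T}\Big)\le2^r\cdot3\sqrt{KT}.
$$

For (6), note that $\eta_1=1/4$. The increment $1/\eta_t-1/\eta_{t-1}$ is zero for $2\le t\le16K$. For larger $t$ it is at most $(\sqrt t-\sqrt{t-1})/\sqrt K\le\eta_t/K$. Now insert $\mathbb E_t\delta_t^r\le10\cdot2^r\eta_tg_t^r$ and $H(q_t^r)\le2Kg_t^r$ into Lemma 7. ∎

**Lemma 11.** *For all $t$ and $r$, and every policy $a$,*
$$
v_t^r\le\langle q_t^r,\ell_t\rangle\qquad\text{and}\qquad v_t^r\le\sum_{i\ne a}q_{t,i}^r(\ell_{t,i}+\ell_{t,a}).
$$

*Proof.* Fix $y$. Put $u_i=\ell_{t,i}(y)$ if $y=y_t$, and $u_i=1-\ell_{t,i}(y)$ otherwise. In the second case, $u_i$ is the probability that policy $i$ predicts the wrong label $y$. So in both cases $0\le u_i\le\ell_{t,i}\le1$, and $u$ has the same variance as $\ell_t(y)$.

This variance is at most $\sum_iq_{t,i}^ru_i^2$, and also at most $\sum_{i\ne a}q_{t,i}^r(u_i-u_a)^2$. The claims follow from $u_i^2\le u_i$ and $(u_i-u_a)^2\le u_i+u_a$. ∎

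## Appendix B. Proofs for the Stochastic Setting

We work with a $C$-corrupted stream throughout; the stochastic setting is the case $C=0$. Let $\ell'_t$ be the loss vector of the clean pair in round $t$, which is independent of the earlier rounds. For $p\in\{2,3\}$, define
$$
A^r=\mathbb E\sum_{t=1}^T\sum_iq_{t,i}^r\Delta_i,\qquad
S_p=\sum_{r\ge0}2^{-pr}A^r,\qquad
F_p=\mathbb E\sum_{t=1}^T\eta_t\omega_t^{p-1}.
$$
Since $0\le A^r\le T$, the sum $S_p$ is finite. Write $\Gamma=\ln(e+T\Delta^2/K)$.

**Lemma 12.** *We have $S_3=O(K/\Delta+C)$ and $S_2+F_2=O(K\Gamma/\Delta+C)$.*

*Proof.* We first bound $S_p$ from below. At level $\kappa_t$ every policy has weight at most $8/9$, so $\sum_iq^{\kappa_t}_{t,i}\Delta_i\ge\Delta/9$. Keeping only the term $r=\kappa_t$ in each round gives
$$
S_p\ge\frac\Delta9\,\mathbb E\sum_{t=1}^T\omega_t^p .\tag{7}
$$

Next we bound $S_p$ from above. By independence, $A^r=\mathbb E\sum_t(\langle q_t^r,\ell'_t\rangle-\ell'_{t,i^*})$. Replacing a round changes its summand by at most $2$, so $A^r\le D^r(i^*)+2C$.

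Substituting $j=r+1-\kappa_t$ and extending the sum to all integers, we get
$$
\sum_{r\ge0}2^{-(p-1)r}g_t^r\le(2\omega_t)^{p-1}\sum_{j\in\mathbb Z}2^{-(p-1)j}\min\{1,8^j\}\le10\,\omega_t^{p-1}.
$$
The last step holds because the sum over $j$ equals $7/3$ for both values of $p$. Multiplying (6) by $2^{-pr}$ and summing over $r$ now yields
$$
S_p\le8K+3C+120F_p .\tag{8}
$$

To combine the two bounds, let $\varepsilon=\Delta/2160$. In each round, either $\eta_t\le\varepsilon\omega_t$ or $\omega_t\le\min\{1,\eta_t/\varepsilon\}$. Therefore
$$
\eta_t\omega_t^{p-1}\le\varepsilon\omega_t^p+\eta_t\min\{1,\eta_t/\varepsilon\}^{p-1}.
$$
Let $J_p$ be the sum of the last term over $t\le T$. By (7), $F_p\le S_p/240+J_p$. Substituting this into (8) and rearranging gives
$$
S_p\le16K+6C+240J_p .
$$

It remains to bound $J_p$. Put $\tau=K/\varepsilon^2$. Since $\eta_t\le\sqrt{K/t}$ and the integrand below is decreasing,
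$$
J_p\le\int_0^T\sqrt{K/u}\;\min\{1,\tau/u\}^{(p-1)/2}\,du .
$$
Evaluating the integral gives
$$
J_3\le\frac{4K}\varepsilon,\qquad J_2\le\frac K\varepsilon\big(2+\max\{0,\ln(T/\tau)\}\big)\le\frac{3K\Gamma}\varepsilon .
$$
The claims follow, since $\Delta\le1$. ∎

### B.1 Proof of Theorem 1

When $C=0$, we have $\mathcal R_T=A^0\le S_3$. Lemma 12 gives $S_3=O(K/\Delta)$. ∎

### B.2 Proof of Theorem 2

On replaced rounds we use $z_t\le1$. On the other rounds we bound the maximum in (3) by a sum and apply Lemma 11 with $a=i^*$. This gives
$$
z_t\le\mathbb I\{t\text{ is replaced}\}+4\eta_t\omega_t+\sum_{r\ge0}4^{-r}\sum_{i\ne i^*}q_{t,i}^r(\ell'_{t,i}+\ell'_{t,i^*}).
$$
For $i\ne i^*$, the conditional mean of $\ell'_{t,i}+\ell'_{t,i^*}$ given the earlier rounds is $\Delta_i+2\mu^*$. As in [9, Example 1], this is at most $(1+2\mu^*/\Delta)\Delta_i$. Summing over $t$ and applying Lemma 12, we obtain
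$$
\mathcal Q_T\le C+4F_2+\Big(1+\frac{2\mu^*}\Delta\Big)S_2
=O\left(\Big(1+\frac{\mu^*}\Delta\Big)\Big(\frac{K\Gamma}\Delta+C\Big)\right).\tag{9}
$$
Setting $C=0$ proves the theorem. ∎

### B.3 Proof of Theorem 5

The query bound is (9). For the regret, (6) with $r=0$ gives
$$
D^0(i^*)\le4K+96\,\mathbb E\sum_t\eta_t\omega_t^3.
$$
For any $u_1,\dots,u_T\in(0,1]$,
$$
\sum_t\frac{u_t}{\sqrt t}\le\sum_t\frac{u_t}{\sqrt{u_1+\dots+u_t}}\le2\sqrt{\textstyle\sum_tu_t}.
$$
Apply this with $u_t=\omega_t^3$, and then use Jensen's inequality and (7). The result is
$$
D^0(i^*)\le4K+192\sqrt{9KS_3/\Delta},
$$
which is $O\big(K/\Delta+\sqrt{KC/\Delta}\big)$ by Lemma 12. ∎

## Appendix C. Proofs for the Adversarial Setting

### C.1 Proof of Theorem 3

Since $\mathcal R_T=\max_iD^0(i)$, the claim is (5) with $r=0$. ∎

### C.2 Proof of Theorem 4

By (3) and Lemma 11, $z_t\le4\eta_t+\sum_r4^{-r}\langle q_t^r,\ell_t\rangle$. By (5), $\mathbb E\sum_t\langle q_t^r,\ell_t\rangle\le L_T^*+2^r\cdot4\sqrt{KT}$. Hence
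$$
\mathcal Q_T\le8\sqrt{KT}+\sum_{r\ge0}4^{-r}\big(L_T^*+2^r\cdot4\sqrt{KT}\big)=\tfrac43L_T^*+16\sqrt{KT}.\qquad∎
$$

## Appendix D. Proof of the Lower Bound

Let $\mathcal X=\{\pm1\}^N$, $\mathcal Y=\{\pm1\}$ and $f_j(x)=x_j$. Under $P$, the context is uniform and
$$
P(y\mid x)=\tfrac12(1+2\Delta yx_1).
$$
Then $\mu_1=\frac12-\Delta$ and $\mu_j=\frac12$ for $j\ge2$, so the gap is $\Delta$. We write $\mathbb P_0$ and $\mathbb E_0$ for the i.i.d. stream from $P$. In this appendix, subscripts on $\mathbb E$ name the stream.

Fix a learner as in Theorem 6. By averaging over streams, its expected excess loss against any fixed model is at most $R$ on every random stream drawn independently of the learner.

Fix an integer $s\ge R/\Delta$ with $16s\le T$. Let $I=\{s+1,\dots,16s\}$, and let $Q_I$ be the number of queries made in $I$. For $j\in\{2,\dots,N\}$, define a stream $\mathbb P_j$ with independent rounds and uniform contexts as follows:

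- Up to round $s$, the labels follow $P$.
- In $I$, the label has conditional law $\frac12\big(1+y(2\Delta x_1+4\Delta x_j)\big)$, which is valid because $6\Delta\le1$.
- After $I$, the labels are fair coins.

Let $\hat y_t$ be the learner's prediction. Put $W_t=\mathbb I\{\hat y_t\ne x_{t,1}\}$ and $\bar W=\frac1{15s}\sum_{t\in I}W_t$. The first lemma says that the learner must behave differently under $\mathbb P_0$ and $\mathbb P_j$.

**Lemma 13.** *We have $\mathbb E_0\bar W\le1/30$, and $\mathbb E_j\bar W\ge13/30$ for every $j\ge2$.*

*Proof.* The excess loss against model $j$ in round $t$ is $y_t(x_{t,j}-\hat y_t)/2$. Given $x_t$, the label $y_t$ is independent of $\hat y_t$.

Under $\mathbb P_0$, the expected excess against model $1$ in round $t$ is $2\Delta\,\mathbb E_0W_t\ge0$. Hence $30s\Delta\,\mathbb E_0\bar W\le R\le\Delta s$, which is the first claim.

Under $\mathbb P_j$, the expected excess against model $j$ is at least $-\Delta$ in each round before $I$, and is zero after $I$. For $t\in I$ it equals
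$$
2\Delta-\Delta\,\mathbb E_j[x_{t,1}\hat y_t]-2\Delta\,\mathbb E_j[x_{t,j}\hat y_t].
$$
We have $x_{t,1}\hat y_t=1-2W_t$ and $x_{t,j}\hat y_t\le x_{t,j}x_{t,1}+2W_t$, and $x_{t,j}x_{t,1}$ has mean zero. So the displayed quantity is at least $\Delta(1-2\mathbb E_jW_t)$. Summing over all rounds gives
$$
-\Delta s+15\Delta s\,(1-2\mathbb E_j\bar W)\le R\le\Delta s,
$$
which is the second claim. ∎

Next we show that few queries cannot distinguish $\mathbb P_0$ from the average of the $\mathbb P_j$. We use the second-moment method, with an extra step because the learner sees the context before deciding to query.

Let $m=\lfloor\beta/(18\Delta^2)\rfloor$, and let $U'_t$ indicate that $t$ is one of the first $m$ queried rounds of $I$. For $s\le t\le16s$, define
$$
\xi_t=\frac{4\Delta y_t}{1+2\Delta y_tx_{t,1}},\qquad
\Lambda_{t,j}=\prod_{u=s+1}^t(1+U'_ux_{u,j}\xi_u),\qquad
M_t=\frac1{N-1}\sum_{j=2}^N\Lambda_{t,j},
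$$
and put $M=M_{16s}$.

The learner's view through round $16s$ consists of its random seed, the contexts, and the queried labels. On the event $\{Q_I\le m\}$, the likelihood ratio of this view under $\mathbb P_j$ relative to $\mathbb P_0$ is $\Lambda_{16s,j}$.

**Lemma 14.** *We have $\mathbb E_0M=1$ and $\operatorname{Var}_0M\le1/4$.*

*Proof.* Condition on the seed, the earlier rounds and $x_t$. These determine $U'_t$. Under $\mathbb P_0$, the variable $\xi_t$ then has mean zero and variance
$$
\sigma^2=\frac{16\Delta^2}{1-4\Delta^2}\le18\Delta^2\le\frac12 .
$$
Hence $\Lambda_{t,j}$, $M_t$ and $\Lambda_{t,j}^2(1+\sigma^2)^{-\sum_{u\le t}U'_u}$ are martingales with mean one. Since $\sum_uU'_u\le m$,
$$
\mathbb E_0\Lambda_{t,j}^2\le e^{m\sigma^2}\le e^\beta .
$$
If $\beta=1/5$, convexity gives $\operatorname{Var}_0M\le e^{1/5}-1<1/4$.

Otherwise, $b:=e^\beta/(N-1)$ equals $1/(8\ln(eT))$. Define
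$$
Y_t=\frac1{N-1}\sum_{j\ge2}\Lambda_{t-1,j}\,x_{t,j},\qquad B_t=\frac1{(N-1)^2}\sum_{j\ge2}\Lambda_{t-1,j}^2 .
$$
Then $M_t-M_{t-1}=U'_t\xi_tY_t$, so
$$
\operatorname{Var}_0M=\sigma^2\sum_{t\in I}\mathbb E_0[U'_tY_t^2].
$$
We have $\mathbb E_0B_t\le b$ for $s<t\le16s+1$. Also $\mathbb E_0B_{t+1}-\mathbb E_0B_t=\sigma^2\,\mathbb E_0[U'_tB_t]$ for $t\in I$. Telescoping gives
$$
\sigma^2\sum_{t\in I}\mathbb E_0[U'_tB_t]\le b.
$$

Given the seed and the earlier rounds, $Y_t$ is a weighted sum of independent signs. By Hoeffding's inequality, $Y_t^2>uB_t$ has conditional probability at most $2e^{-u/2}$. Integrating over $u\ge2\ln T$ gives
$$
\mathbb E_0(Y_t^2-2B_t\ln T)_+\le4b/T.
$$
Finally, $U'_tY_t^2\le2U'_tB_t\ln T+(Y_t^2-2B_t\ln T)_+$. Combining these bounds,
$$
\operatorname{Var}_0M\le2b\ln T+4\sigma^2b\le2b\ln(eT)=\tfrac14.\qquad∎
$$

*Proof of Theorem 6.* The variable $V=(1-\bar W)\,\mathbb I\{Q_I\le m\}$ lies in $[0,1]$ and is a function of the learner's view through round $16s$. By Lemma 13 and a change of measure,
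$$
\frac{17}{30}\ge\frac1{N-1}\sum_{j\ge2}\mathbb E_jV=\mathbb E_0[MV]\ge\mathbb E_0V-\mathbb E_0(1-M)_+ .
$$
Lemma 13 also gives $\mathbb E_0V\ge\frac{29}{30}-\mathbb P_0(Q_I>m)$. Lemma 14 gives $\mathbb E_0(1-M)_+=\frac12\mathbb E_0|M-1|\le\frac14$. Therefore $\mathbb P_0(Q_I>m)\ge\frac25-\frac14=\frac3{20}$, and
$$
\mathbb E_0Q_I\ge\frac3{20}(m+1)\ge\frac\beta{120\Delta^2}.
$$
Apply this bound with $s=16^h\lceil R/\Delta\rceil$ for every integer $h$ with $0\le h<\lfloor\log_{16}(T/\lceil R/\Delta\rceil)\rfloor$. The corresponding intervals are disjoint subsets of $\{1,\dots,T\}$, so summing over $h$ completes the proof. ∎
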